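# A Mesh-Independent Matrix-Free Backward Pass for State-Constrained Optimal Control Layers with Arbitrary Contact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal control layer is trained by differentiating a time discretization of a control problem. However, the usual guarantees concern one fixed mesh, and with state constraints they can be misleading. We give a strongly convex example in which the exact discrete gradient has the wrong sign on every fine mesh and gradient flow stalls within one mesh width of its starting point. We then introduce a backward pass that keeps the hard-constrained forward solution and solves one positive definite, matrix-free linear system. For nonconvex control-affine problems with state constraints of any order at least two, we prove that it converges to the derivative of the continuous-time solution at almost every parameter. The regularity hypotheses are linear independence and a strong second-order condition. The contact set is arbitrary, chattering is allowed, and strict complementarity is not required. The number of conjugate gradient iterations needed for a given accuracy does not grow under mesh refinement. The limiting gradients also obey the chain rule along every absolutely continuous parameter curve, which yields a training guarantee through arbitrary changes of contact structure.

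## 1 Introduction

Differentiable optimal control makes it possible to learn the costs, models and safety margins of a planner from data (Amos et al., 2018). The solver `lapanda` (Chen et al., 2026) does this with little memory by differentiating its last augmented Lagrangian subproblem. With penalty $\rho$, its sensitivity is within $O(1/\rho)$ of the sensitivity of the discrete KKT system. Its authors leave the effect of a finite penalty on learning for further study. They also observe that their speed advantage disappears when a fixed time window is discretized more finely.

Both issues lead to one question: **can a matrix-free backward pass remain correct, and inexpensive, as the mesh is refined?** Increasing $\rho$ does not achieve this, because the discrete KKT sensitivity is the wrong target. A trajectory that grazes an obstacle can move its contact time continuously, while an active grid constraint fixes that time. Classical sensitivity theory accounts for this motion when there are finitely many regular junctions. During training, however, contacts appear, merge and split. For constraints of order three they can accumulate even in linear-quadratic problems (Robbins, 1980).

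We answer the question affirmatively, with no assumption on the contact structure. Our contributions are the following.

- **Contact-Weighted Differentiation.** We replace the scalar penalty by explicit weights on the constraints and their time derivatives. No junction detection or additional forward solve is needed.
- **Alignment with Continuous Time.** The resulting Jacobian converges at almost every parameter and satisfies a chain rule along every parameter curve. Its linear system is conditioned uniformly in the mesh. This is our main result (Theorem 2).
- **Convergence of Learning.** Training with this Jacobian approaches stationarity for the continuous-time loss (Theorem 3).
- **Need for a Correction.** In an explicit example, the exact KKT gradient and the `lapanda` gradient, for every penalty, point away from the teacher (Proposition 4).

## 2 Related Work

`SafePDP` (Jin et al., 2021), `acados` (Frey et al., 2025), `TurboMPC` (Bravo-Palacios et al., 2026) and `RapidDOC` (Zhu et al., 2026) differentiate a discrete-time problem or a smoothed version of it. Like `lapanda`, they take the discrete problem as the reference. Stewart and Anitescu (2010) showed, for discontinuous dynamics, that discretization can preserve trajectories while corrupting their derivatives.

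In continuous time, Malanowski and Maurer (2001) and Bonnans and Hermant (2007, 2009) developed sensitivity and second-order theory for higher-order state constraints with finitely many regular junctions. The curvature term that we use at an isolated contact is the one in Bonnans and Hermant (2009). It is an instance of the envelope effect of Kawasaki (1988). Yang et al. (2026) use an analogous term for finite-dimensional conic layers. Hermant (2009) proved Lipschitz stability for a second-order constraint without structural assumptions. Our auxiliary Theorem 1 is a result of that type.

Conservative derivatives (Bolte and Pauwels, 2021) describe nonsmooth implicit layers in finite dimension (Bolte et al., 2021) and limits of definable families (Schechtman, 2024). These results do not apply here, since the dimension grows with the mesh and the contact set may have infinitely many components. To our knowledge, Theorem 2 is the first convergence theorem for discrete sensitivities that allows arbitrary contact sets of higher-order state constraints. We also know of no earlier conservative chain rule for such problems.

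**Table 1: Scope of the closest guarantees.**

| Result | Conclusion | Contact structure | Mesh refinement |
|---|---|---|---|
| This paper | Convergent Jacobians, chain rule, training | Arbitrary | Yes |
| Chen et al. (2026) | Approximation of the discrete Jacobian | Fixed discrete active set | No |
| Bonnans and Hermant (2007) | Continuous-time sensitivities | Finitely many regular junctions | No |
| Hermant (2009) | Lipschitz stability, order two | Arbitrary | No |

## 3 Problem Formulation

Let $\mathcal U=L^2(0,1;\mathbb R^{n_u})$, with norm $\|\cdot\|$. For $\theta\in\mathbb R^{n_\theta}$ consider

$$
\begin{aligned}
\min_{u\in\mathcal U}\quad&\ell(u,\theta)=\tfrac12\int_0^1u^\top M(\theta)u\,dt+\ell_T(x(1))\\
\text{s.t.}\quad&\dot x=f(x)+F(x)u,\qquad x(0)=x_0(\theta),\\
&Y_i(u,\theta)(t):=g_i(x(t))\le0,\qquad t\in[0,1],\quad i=1,\dots,n_g .
\end{aligned}\tag{P}
$$

All data are $C^\infty$ and $M(\theta)$ is symmetric positive definite. By adjoining states, this form includes running costs affine in $u$, explicit time dependence, and parameters in the dynamics, costs and constraints.

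Write $L_fg=\nabla g^\top f$ and $L_Fg=\nabla g^\top F$. We suppose that constraint $i$ has **order** $q_i\ge2$, meaning that $L_FL_f^jg_i\equiv0$ for $0\le j\le q_i-2$. With $b_i=L_FL_f^{q_i-1}g_i$,

$$
Y_i^{(j)}=L_f^jg_i(x)\quad(j<q_i),\qquad Y_i^{(q_i)}=L_f^{q_i}g_i(x)+b_i(x)u. \tag{1}
$$

Position and obstacle constraints on force-controlled systems are of this kind.

For a vector $\mu$ of nonnegative measures, set $\langle\mu,\zeta\rangle=\sum_i\int\zeta_i\,d\mu_i$ and $\mathcal L=\ell+\langle\mu,Y\rangle$. A **KKT pair** satisfies $Y\le0$, $\langle\mu,Y\rangle=0$ and $\nabla_u\mathcal L=0$.

Given a solution $u^\star(\theta)$ and a $C^1$ loss $\mathcal L_{\rm out}$ on $\mathcal U\times\mathbb R^{n_\theta}$, the learning objective is

$$\Phi(\theta)=\mathcal L_{\rm out}(u^\star(\theta),\theta).$$

**Discretized layers.** Put $h=1/N$ and $t_j=jh$. Let $\Pi_N$ be the orthogonal projection onto the space $\mathcal U_N$ of controls that are constant on each mesh cell. Problem $(\mathrm P_N)$ restricts $u$ to $\mathcal U_N$, integrates the dynamics exactly, and imposes the constraints at $t_1,\dots,t_N$. We identify its multipliers $\lambda_{ij}$ with the measures $\sum_j\lambda_{ij}\delta_{t_j}$.

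## 4 Contact-Weighted Differentiation

Section 4.1 states the assumptions and the accuracy required of the forward pass. Section 4.2 gives the backward pass and the main theorem. Section 4.3 applies it to learning.

### 4.1 Forward Pass: Well-Posedness with Arbitrary Contacts

At a KKT pair $(u^\star,\mu)$ for the parameter $\theta$, write

$$y=Y(u^\star,\theta),\qquad I_i=\{t:y_i(t)=0\},\qquad S_i=\operatorname{supp}\mu_i\subset I_i .$$

We call $I_i$ the **contact set**. For a direction $w=(v,d)\in\mathcal U\times\mathbb R^{n_\theta}$, put

$$Zw=DY(u^\star,\theta)w,\qquad W(w)=D^2\mathcal L(u^\star,\theta,\mu)[w,w],$$

where derivatives are taken in $(u,\theta)$. The function $y$ is $C^2$ by Lemma 3. Define the extended-valued quadratic forms

$$
\Gamma(z)=\sup_{R\ge1}\sum_i\left(R\int z_i^2\,d\mu_i+\int_{[0,1)}\frac{\dot z_i^2}{|\ddot y_i|+1/R}\,d\mu_i\right),\qquad Q(w)=W(w)+\Gamma(Zw). \tag{2}
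$$

**Assumption 1.** The map $u^\star:\Theta\to\mathcal U$ is continuous on an open set $\Theta$. For each $\theta\in\Theta$, the control $u^\star(\theta)$ is a local minimizer of (P), and:

- **A1.** No constraint is active at $t=0$. At every $t$, the rows $b_i(x(t))$ with $t\in I_i$ are linearly independent.
- **A2.** $Q(v,0)>0$ for every $v\ne0$.

A1 gives a unique multiplier (Appendix A.2). A2 is a strong second-order condition, and it only concerns directions with $Z_i(v,0)=0$ on $S_i$ for all $i$. It holds automatically when $\mathcal L$ is strongly convex in $u$. We do not assume strict complementarity, which would mean $S_i=I_i$.

A **forward output** is a pair $(u_N,\lambda)$ with $u_N\in\mathcal U_N$, $\lambda\ge0$ and

$$
\|\Pi_N\nabla_u\mathcal L\|_\infty\le h,\qquad Y_i(t_j)\le h^2,\qquad Y_i(t_j)\ge-h^2\ \text{ whenever }\lambda_{ij}>0. \tag{3}
$$

Exact KKT pairs of $(\mathrm P_N)$ qualify. So does the result of the augmented Lagrangian method of Chen et al. (2026), once it meets these stationarity and feasibility tolerances.

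**Theorem 1 (Well-posedness).** *Under Assumption 1:*

*(i) The map $u^\star$ is locally Lipschitz.*

*(ii) If $\theta_k\to\theta\in\Theta$ and $N_k\to\infty$, then for large $k$ the problem $(\mathrm P_{N_k})$ at $\theta_k$ has a KKT pair $(u_k,\lambda_k)$, with $u_k\to u^\star(\theta)$.*

*Proof.* See Appendix B.1.

### 4.2 Backward Pass: Sensitivity Alignment with Continuous Time

Let $G=(Y_i(t_j))_{i,\,j\le N}$ and $\dot G=(\dot Y_i(t_j))_{i,\,j<N}$. By (1), both are functions of the states at the nodes. Subscripts $u$ and $\theta$ denote partial derivatives, and $*$ denotes the adjoint.

The `lapanda` operator is $\nabla^2_{uu}\mathcal L+\rho\,G_u^*PG_u$, where $P$ selects the active constraints. We use instead the weights

$$
\Lambda_0=\operatorname{diag}(R\lambda_{ij}),\qquad
\Lambda_1=\operatorname{diag}\left(\frac{\lambda_{ij}}{|\ddot Y_i(t_j+)|+1/R}\right),\qquad R\ge1,
$$

and the following operators on $\mathcal U_N$, evaluated at the forward output:

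$$
\begin{aligned}
\mathbf H&=\nabla^2_{uu}\mathcal L+G_u^*\Lambda_0G_u+\dot G_u^*\Lambda_1\dot G_u,\\
\mathbf B&=\nabla^2_{u\theta}\mathcal L+G_u^*\Lambda_0G_\theta+\dot G_u^*\Lambda_1\dot G_\theta,\qquad J=-\mathbf H^{-1}\mathbf B .
\end{aligned}\tag{4}
$$

> **Algorithm 1: Contact-weighted backward pass**
>
> 1. **Input:** a forward output $(u_N,\lambda)$ and a number $R\ge1$.
> 2. Compute $\Lambda_0$ and $\Lambda_1$ along the trajectory.
> 3. Solve $\mathbf Ha=\Pi_N\nabla_u\mathcal L_{\rm out}$ by conjugate gradients (CG).
> 4. **Return** $\widehat g=\nabla_\theta\mathcal L_{\rm out}-\mathbf B^*a$.

A product with $\mathbf H$ takes one Hessian-vector product, one Jacobian-vector product through $(G,\dot G)$, and one vector-Jacobian product.

A **run** consists of a parameter $\theta'$, numbers $N$ and $R$, and a forward output at $\theta'$. Its **gap** from $\theta\in\Theta$ is

$$
\Delta_\theta=|\theta'-\theta|+\|u_N-u^\star(\theta)\|+\frac1R+\frac R{N^2}.
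$$

Limits as $\Delta_\theta\to0$ are taken over all runs. Runs with arbitrarily small gap exist by Theorem 1.

**Theorem 2 (Sensitivity alignment).** *Under Assumption 1:*

*(i) For every $\theta\in\Theta$ there are $c,C>0$ such that all runs with $\Delta_\theta\le c$ satisfy*

$$c\,\mathrm{Id}\preceq\mathbf H\preceq CR\,\mathrm{Id},\qquad\|J\|\le C.$$

*(ii) For every absolutely continuous curve $\theta(s)$ in $\Theta$ and almost every $s$,*

$$\lim_{\Delta_{\theta(s)}\to0}J\,\frac{d\theta}{ds}=\frac d{ds}u^\star(\theta(s))\quad\text{in }\mathcal U.$$

*(iii) For almost every $\theta\in\Theta$, the map $u^\star$ is Fréchet differentiable at $\theta$ and*

$$\lim_{\Delta_\theta\to0}\|J-Du^\star(\theta)\|=0 .$$

*(iv) The conclusion of (iii) holds at every $\theta$ with the following properties for all $i$: $S_i=I_i$; $\ddot y_i\ne0$ at the isolated points of $I_i$ in $(0,1)$; and $\dot y_i(1)\neq0$ if $1$ is an isolated point of $I_i$.*

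*Proof.* See Appendices B.2–B.4.

The proof never identifies the discrete active set. We show that, almost everywhere along a parameter curve, the variation of $y$ near its contact set is a limit of infinitesimal time shifts $\varphi\dot y$. Such a shift can be reproduced on every fine mesh, because the discrete constraint has slope $O(h)$ at each interior node with a positive multiplier. The weights in (4) assign it the limiting cost $\int\varphi^2|\ddot y|\,d\mu$, which is its cost in continuous time.

**Remark 1 (Cost).** Fix a parameter as in (iii) or (iv), a tolerance $\varepsilon$, and forward outputs converging to $u^\star(\theta)$. A single finite $R$ then gives Jacobian error at most $\varepsilon$ on all sufficiently fine meshes. By (i), CG needs $O(\sqrt R\log(R/\varepsilon))$ iterations, independently of $N$.

### 4.3 Learning through Changes of Contact

Let $\mathcal G(\theta)$ be the convex hull of the limit points of $\widehat g$ as $\Delta_\theta\to0$. Set

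$$\operatorname{crit}=\{\theta\in\Theta:0\in\mathcal G(\theta)\}.$$

At the parameters covered by Theorem 2(iii) or (iv), $\mathcal G(\theta)=\{\nabla\Phi(\theta)\}$.

**Theorem 3 (Convergence of learning).** *Under Assumption 1, $\mathcal G$ is a conservative gradient of $\Phi$. That is, it is locally bounded, has nonempty values and closed graph, and along every absolutely continuous curve, for almost every $s$,*

$$\frac d{ds}\Phi(\theta(s))=\gamma^\top\frac{d\theta}{ds}\qquad\text{for all }\gamma\in\mathcal G(\theta(s)). \tag{5}$$

*Let $\theta_{k+1}=\theta_k-\alpha_k\widehat g_k$, where $\widehat g_k$ comes from a run at $\theta_k$. Suppose the iterates stay in a compact subset of $\Theta$, and*

$$0<\alpha_k\to0,\quad\sum_k\alpha_k=\infty,\quad R_k\to\infty,\quad R_k/N_k^2\to0,\quad\|u_{N_k}-u^\star(\theta_k)\|\to0.$$

*(i) For every compact $A\subset\Theta\setminus\operatorname{crit}$,*

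$$\frac{\sum_{k\le n}\alpha_k\mathbf 1\{\theta_k\in A\}}{\sum_{k\le n}\alpha_k}\longrightarrow0 .$$

*(ii) If $\Phi(\operatorname{crit})$ has empty interior, then $\Phi(\theta_k)$ converges and every accumulation point lies in $\operatorname{crit}$.*

*Proof.* See Appendix B.5.

## 5 An Obstacle-Avoidance Example

For $\theta\in\Theta=(\frac14,\frac12)$, minimize $\frac12\|u\|^2$ subject to $\ddot p=u$, $p(0)=\dot p(0)=0$ and

$$p(t)\ge\psi(t,\theta):=2\theta^{4/3}+3\theta^{1/3}(t-\theta)-(t-\theta)^2 .$$

The solution is $u^\star(\theta)(t)=6\theta^{-5/3}(\theta-t)_+$, and it touches the obstacle only at $t=\theta$. Its final position $o(\theta)=3\theta^{1/3}-\theta^{4/3}$ satisfies $o'\ge\frac13$.

Given a teacher $\theta_\circ\in\Theta$, the imitation loss $\Phi=\frac12(o-o(\theta_\circ))^2$ therefore has $\theta_\circ$ as its only stationary point. Let $o_N$ be the final position of the exact solution of $(\mathrm P_N)$, and put $\Phi_N=\frac12(o_N-o(\theta_\circ))^2$.

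**Proposition 4 (Exact discrete gradients stall).** *For all large $N$, the following hold at every node $t_j\in\Theta$ with $|t_j-\theta_\circ|\ge h$.*

*(i) $\Phi_N'(t_j)$ exists and has the sign opposite to $\Phi'(t_j)$. So does the `lapanda` gradient at the discrete solution, for every $\rho>0$.*

*(ii) No continuous path along which $\Phi_N$ is nonincreasing can cross $t_j$ toward $\theta_\circ$. Moreover, $\Phi_N$ has a local minimizer between any two adjacent nodes of this kind.*

*Proof.* See Appendix C.

Unless it starts within $2h$ of the teacher, exact discrete gradient flow thus advances toward it by at most $h$. In contrast, Theorem 2(iv) applies at every $\theta\in\Theta$. Training with Algorithm 1 under the conditions of Theorem 3 converges to $\theta_\circ$.

## 6 Conclusion

A finite-penalty, matrix-free backward pass can recover the continuous-time sensitivity of a state-constrained control layer with a mesh-independent number of CG iterations. The penalty is weighted by the contact multipliers and acts on the time derivatives of the constraints as well as their values. The resulting guarantees for differentiation and training require no knowledge of the contact structure.

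**Limitations and future work.** First, we treat control-affine dynamics, quadratic control costs and exact integration. First-order state constraints, active control bounds and additional equality constraints are not covered. Second, the forward pass must follow a continuous branch of local minimizers. Third, we prove no convergence rate, and on a null set of parameters $\mathcal G$ may exceed the Clarke subdifferential. Finally, we report no numerical experiments.

# Appendix

## A Properties of the Control Problem

Fix a base point $(u^\star,\theta)$ on the branch. Put $\mathcal Z=\prod_iH^{q_i}(0,1)$ and $\|v\|_M^2=\int v^\top M(\theta)v\,dt$. We drop the index $i$ in arguments that treat each constraint separately. The **jet** of a function at a point is the list of its derivatives of orders $0,\dots,q-1$. For a closed set $K$, its set of accumulation points is $K'$.

### A.1 Smoothness and compactness

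The dynamics are affine in $u$. By the implicit function theorem, $(u,\theta)\mapsto x\in H^1$ is therefore smooth near the base point. By (1), $Y$ is smooth with values in $\mathcal Z$.

The embedding $H^1\subset C[0,1]$ is compact. Passing to the limit in the state equation shows that, on a small closed ball, weak convergence of $(u,\theta)$ implies uniform convergence of $x$.

If $w_k\rightharpoonup w$, the first variations $\xi_k=Dx[w_k]$ converge uniformly. The second variations solve a fixed linear equation with forcing

$$f''[\xi_k,\xi_k]+F''[\xi_k,\xi_k]u^\star+2F'[\xi_k]v_k .$$

This forcing converges weakly in $L^2$, so they also converge uniformly.

Now suppose in addition that $(u_k,\theta_k)\to(u^\star,\theta)$ and $\mu_k\overset*\rightharpoonup\mu$. With $Z_k=DY(u_k,\theta_k)$, we obtain

$$
Z_kw_k\to Zw\ \text{ in }C^1,\qquad D^2\mathcal L(u_k,\theta_k,\mu_k)[w_k,w_k]=W(w)+\|v_k-v\|_M^2+o(1). \tag{6}
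$$

### A.2 Prescribing the constraint variation

**Lemma 1.** *There are neighborhoods $O_i$ of $I_i$ in $[0,1]$ and a constant $C$ with the following property. At every point near the base point there is a linear map $E:\mathcal Z\to\mathcal U$ with $\|E\|\le C$ and $D_uY_i[E\zeta]=\zeta_i$ on $O_i$.*

*Proof.* Put $\Omega_i=\{t\in[0,1]:\operatorname{dist}(t,I_i)\le2\delta\}$ and $O_i=\{t\in[0,1]:\operatorname{dist}(t,I_i)<\delta\}$. By A1 and compactness, for small $\delta$ we have $0\notin\Omega_i$, and the rows $b_i(x(t))$ with $t\in\Omega_i$ are uniformly independent along all nearby trajectories. Each $\Omega_i$ is a finite union of intervals.

By (1), a control variation $v$ with state variation $\xi$ produces

$$z_i^{(q_i)}=b_i(x)v+c_i(t)\xi,$$

where $c_i$ is bounded in $L^2$. We construct $v$ forward in time.

At the left endpoint $a$ of a component of $\Omega_i$, the jet of $z_i$ is determined by $\xi(a)$. Let $T$ be the Taylor polynomial of $z_i-\zeta_i$ at $a$ of degree $q_i-1$. On this component define the target $r_i=\zeta_i+\beta T$, where the smooth cutoff $\beta$ equals $1$ near $a$ and $0$ beyond $a+\delta$.

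At each time, let $v$ be the minimum-norm solution of

$$b_i(x)v=r_i^{(q_i)}-c_i\xi\qquad\text{for all }i\text{ with }t\in\Omega_i .$$

This is a linear feedback on each of finitely many intervals, so Gronwall's inequality gives $\|v\|\le C\|\zeta\|_{\mathcal Z}$. On each component, $z_i$ and $r_i$ have the same initial jet and the same derivative of order $q_i$. Hence $z_i=r_i$, and $r_i=\zeta_i$ on $O_i$. ∎

The direction $v_0=-E\mathbf 1$ strictly decreases all nearly active constraints. Robinson's constraint qualification therefore holds at nearby feasible points, and local minimizers have multipliers (Bonnans and Shapiro, 2000, Theorem 3.9). Testing stationarity with $E\zeta$ determines $\langle\mu,\zeta\rangle$ for every $\zeta$, so the multiplier is unique.

### A.3 Cutting off near a closed set

The next lemma is the classical one-dimensional case of spectral synthesis in Sobolev spaces.

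**Lemma 2.** *Let $K\subset[0,1]$ be closed. There are smooth functions $0\le\chi_\varepsilon\le1$ that vanish near $K$ and tend to $1$ off $K$, such that $\chi_\varepsilon\zeta\to\zeta$ in $H^q$ whenever $\zeta\in H^q$ has zero jet on $K$.*

*Proof.* Choose $\chi_\varepsilon=0$ within distance $\varepsilon$ of $K$ and $\chi_\varepsilon=1$ beyond distance $3\varepsilon$, with $|\chi_\varepsilon^{(j)}|\le C\varepsilon^{-j}$. The set $A_\varepsilon=\{0<\operatorname{dist}(\cdot,K)\le3\varepsilon\}$ splits into intervals of length at most $3\varepsilon$, each with an endpoint in $K$. On each of them, Poincaré's inequality gives

$$\|\zeta^{(j)}\|_{L^2}\le(3\varepsilon)^{q-j}\|\zeta^{(q)}\|_{L^2}.$$

Also $\zeta^{(q)}=0$ almost everywhere on $K$. Leibniz's rule now yields $\|(1-\chi_\varepsilon)\zeta\|_{H^q}\le C\|\zeta^{(q)}\|_{L^2(A_\varepsilon)}\to0$. ∎

By Rolle's theorem, a function in $H^q$ that vanishes on $K$ has zero jet on $K'$. In particular, for $z\in\mathcal Z$ we have $\Gamma(z)=\infty$ unless $z_i=0$ on $S_i$ for every $i$, and in that case

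$$
\Gamma(z)=\sum_i\ \sum_{\tau\in S_i\setminus S_i',\ \tau<1}\mu_i(\{\tau\})\frac{\dot z_i(\tau)^2}{|\ddot y_i(\tau)|}. \tag{7}
$$

Here $0/0=0$, and $a/0=\infty$ for $a>0$.

### A.4 Convergence of multipliers and curvatures

**Lemma 3.** *Let $(u_k,\theta_k)\to(u^\star,\theta)$. Suppose the pairs $(u_k,\mu_k)$ are forward outputs with mesh sizes $h_k\to0$, or KKT pairs of (P), in which case put $h_k=0$. Write $y_k=Y(u_k,\theta_k)$. Then:*

*(a) $\mu_k\overset*\rightharpoonup\mu$, and $\operatorname{supp}\mu_{k,i}$ eventually lies in any given neighborhood of $I_i$.*

*(b) There are $\tilde y_k\to y$ in $\prod_iH^{q_i+1}$ with $\|\tilde y_k-y_k\|_{W^{2,\infty}}=O(h_k)$. In particular, $\ddot y_k\to\ddot y$ in $L^\infty$.*

*(c) $|\dot y_{k,i}|\le Ch_k$ on $\operatorname{supp}\mu_{k,i}\setminus\{1\}$.*

*Proof.* For KKT pairs of (P), read $\Pi_{N_k}$ as the identity.

(a) The claim about supports follows from $y_k\to y$ and (3). Testing stationarity with $\Pi_{N_k}v_0$ bounds the masses of $\mu_k$. Every weak-$*$ limit point is a multiplier at the base point, so it equals $\mu$.

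(b) We have $\nabla_u\mathcal L=Mu+\pi$ with $\pi=F(x)^\top\eta$, where the costate is

$$\eta(t)=\Psi(1,t)^\top\nabla\ell_T(x(1))+\sum_i\int_{(t,1]}\Psi(r,t)^\top\nabla g_i(x(r))\,d\mu_i(r).$$

Here $\Psi$ is the transition matrix of $A=\partial_x(f+Fu)$. Since $F^\top\nabla g_i\equiv0$, the measure term drops out of the differential of $\pi$. Thus $\pi$ is absolutely continuous and

$$\dot\pi=\Big(\tfrac d{dt}F(x)-AF(x)\Big)^\top\eta. \tag{8}$$

The matrix in (8) is affine in $u$, with coefficients smooth in $x$. By (a), the costates $\eta_k$ are uniformly bounded and converge almost everywhere. Hence

$$\tilde u_k:=-M(\theta_k)^{-1}\pi_k\to u^\star\quad\text{in }H^1 .$$

Stationarity gives $u_k=\Pi_{N_k}\tilde u_k+O(h_k)$ in $L^\infty$, so the $u_k$ are uniformly bounded. By (8), the $\tilde u_k$ are then uniformly Lipschitz, and $\|u_k-\tilde u_k\|_\infty=O(h_k)$. Take $\tilde y_k=Y(\tilde u_k,\theta_k)$ and use (1).

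(c) At such a node, $y_k(t_j)\ge-h_k^2$ and $y_k(t_{j\pm1})\le h_k^2$. Apply Taylor's formula, using that $\ddot y_k$ is bounded. If $h_k=0$, the point is an interior maximum of $y_k$. ∎

## B Theoretical Details

### B.1 Proof of Theorem 1

**Claim (i).** We show that any two KKT points near the base point satisfy $\|\hat u-u\|\le C|\hat\theta-\theta|$.

Suppose not. Then there are KKT triples $(u_k,\theta_k,\mu_k)$ and $(\hat u_k,\hat\theta_k,\hat\mu_k)$ converging to the base point such that, with $s=\|\hat u_k-u_k\|>0$,

$$w_k=(v_k,d_k)=s^{-1}(\hat u_k-u_k,\hat\theta_k-\theta_k)\rightharpoonup(v,0).$$

Write $\hat y_k-y_k=sz_k$. By (6), $z_k\to z=Z(v,0)$ in $C^1$.

Let $E_k$ be the map of Lemma 1 at $(u_k,\theta_k)$. Testing both stationarity equations with $E_k\zeta$ gives

$$|\langle\hat\mu_k-\mu_k,\zeta\rangle|\le Cs\|\zeta\|_{\mathcal Z}.$$

The two values of $\nabla_\theta\mathcal L$ therefore differ by $O(s)$.

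Expand $\mathcal L(\cdot,\mu_k)$ from the first point to the second, expand $\mathcal L(\cdot,\hat\mu_k)$ in the opposite direction, and add. The first-order terms sum to $O(s)|\hat\theta_k-\theta_k|=o(s^2)$. Complementarity and (6) give

$$
W(v,0)+\|v_k-v\|_M^2-s^{-2}\langle\mu_k,\hat y_k\rangle-s^{-2}\langle\hat\mu_k,y_k\rangle=o(1). \tag{9}
$$

Both pairings are nonpositive, so both are $O(s^2)$. On $\operatorname{supp}\mu_k$ we have $-\hat y_k=s|z_k|$. It follows that $z=0$ on $S$.

We now use a local form of Glaeser's inequality. Fix $R$ and put $\kappa=|\ddot y|+1/R$. Let $t\in\operatorname{supp}\mu_k$ with $t<1-1/R$. Then $\dot y_k(t)=0$, so $\hat y_k$ has slope $s\dot z_k(t)$ at $t$. Set $\sigma=s\dot z_k(t)/\kappa(t)=O(s)$.

By Lemma 3(b), for large $k$ the second derivative of $\hat y_k$ is at most $\kappa(t)$ in absolute value between $t$ and $t+\sigma$. This holds uniformly in $t$. Therefore

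$$0\ge\hat y_k(t+\sigma)\ge\hat y_k(t)+\frac{s^2\dot z_k(t)^2}{2\kappa(t)} .$$

Integrate against $\mu_k$, let $k\to\infty$, and then let $R\to\infty$. This gives

$$\liminf\big(-s^{-2}\langle\mu_k,\hat y_k\rangle\big)\ge\tfrac12\Gamma(z).$$

The other pairing obeys the same bound by symmetry. So (9) implies $Q(v,0)+\limsup\|v_k-v\|_M^2\le0$. By A2, $v=0$ and $v_k\to0$, contradicting $\|v_k\|=1$.

**Claim (ii).** A feasible point near $u^\star$ with the same cost is a local minimizer, and hence a KKT point. By the estimate just proved, it equals $u^\star$. So $u^\star$ is the unique minimizer of (P) in a small closed ball.

For small $\varepsilon>0$, the control $u^\star+\varepsilon v_0$ is strictly feasible. Its projection is feasible for $(\mathrm P_{N_k})$ at $\theta_k$ when $k$ is large. Minimizers $u_k$ of these discrete problems over the ball therefore exist, and $\limsup\ell(u_k,\theta_k)\le\ell(u^\star,\theta)$.

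By Appendix A.1, every weak limit point is feasible for (P). By lower semicontinuity of the cost, it equals $u^\star$. Convergence of the costs gives $\|u_k\|_M\to\|u^\star\|_M$, so the convergence is strong. Eventually $u_k$ is interior to the ball, and $\Pi_{N_k}v_0$ verifies the Mangasarian–Fromovitz condition. Thus $u_k$ is a KKT point. ∎

### B.2 Derivatives along Parameter Curves

We first identify the derivative of the continuous-time solution whenever it exists. With two arguments, $W$ and $\Gamma$ denote the associated bilinear forms.

**Lemma 4.** *Suppose $s\mapsto(u^\star(\theta(s)),\theta(s))$ passes through the base point at $s=0$ and has two-sided derivative $w=(v,d)$ there. Then $Q(w)<\infty$, and $v$ is the unique minimizer of $Q(\cdot,d)$.*

*Proof.* Let $y_s$ and $\mu_s$ be the constraint values and multipliers along the curve, and put $z=Zw$. Since $y_s\le0$ for both signs of $s$, we have $z=0$ on $I$.

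*Step 1: the derivative of the multiplier.* Subtracting the stationarity equations and using Lemma 3(a) gives

$$s^{-1}\langle\mu_s-\mu,Z(e,0)\rangle\to-W(w,(e,0))\qquad\text{for all }e\in\mathcal U.$$

Take $e=E\zeta$. It follows that $m(\zeta):=\lim_{s\to0}s^{-1}\langle\mu_s-\mu,\zeta\rangle$ exists and is a bounded linear functional on $\mathcal Z$. Moreover,

$$W(w,(e,0))+m(Z(e,0))=0. \tag{10}$$

*Step 2: consequences of positivity.* Suppose $|\zeta|\le\beta$ for some $\beta\in H^q$ that vanishes on $S$. Then $s^{-1}\langle\mu_s-\mu,\beta\pm\zeta\rangle$ is nonnegative for $s>0$ and nonpositive for $s<0$. Hence $m(\zeta)=0$.

This applies to three classes of functions:

- functions that vanish near $S$;
- smooth functions supported near an isolated point $\tau<1$ of $S$, with $\zeta(\tau)=\dot\zeta(\tau)=0$;
- smooth functions supported near $1$ with $\zeta(1)=0$, if $1$ is an isolated point of $S$.

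By density, the last two cases extend to $H^q$. So each isolated point $\tau<1$ of $S$ has a number $a_\tau$ such that $m(\zeta)=a_\tau\dot\zeta(\tau)$ for all $\zeta\in H^q$ supported near $\tau$ with $\zeta(\tau)=0$.

*Step 3: the value of $a_\tau$.* Let $\varphi$ be a smooth bump equal to $1$ near $\tau$, with small support in $(0,1)$. Interior contact points are maxima, so $\int\varphi\dot y_s\,d\mu_s=0$ for all $s$. By Lemma 3, $\varphi\dot y\in H^q$. Differentiating at $s=0$ gives $m(\varphi\dot y)=-\int\varphi\dot z\,d\mu$. Since $\ddot y(\tau)\le0$, this reads

$$a_\tau|\ddot y(\tau)|=\mu(\{\tau\})\,\dot z(\tau). \tag{11}$$

An isolated point of $S$ has positive mass. In particular, $\dot z(\tau)=0$ whenever $\ddot y(\tau)=0$.

*Step 4: summation.* Let $\zeta$ vanish on $S$, and suppose $\dot\zeta(\tau)=0$ at every isolated $\tau<1$ with $\ddot y(\tau)=0$. Take $\chi_\varepsilon$ from Lemma 2 with $K=S'$. Its support contains only finitely many points of $S$. A partition of unity and Steps 2–3 give

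$$m(\chi_\varepsilon\zeta)=\sum_\tau\chi_\varepsilon(\tau)\,\mu(\{\tau\})\frac{\dot z(\tau)\dot\zeta(\tau)}{|\ddot y(\tau)|}.$$

The left side tends to $m(\zeta)$. With $\zeta=z$, Fatou's lemma and (7) show that $\Gamma(z)<\infty$. For any $\zeta$ with $\Gamma(\zeta)<\infty$, Cauchy–Schwarz and dominated convergence then give $m(\zeta)=\Gamma(z,\zeta)$.

By (10), $Q(v+e,d)=Q(w)+Q(e,0)$ whenever either side is finite. A2 completes the proof. ∎

Call $z\in\mathcal Z$ **compatible** if each component has two properties. It vanishes on $I$. At every isolated point $\tau$ of $I$, its jet equals the jet of $\varphi_\tau\dot y$ for some polynomial $\varphi_\tau$, where $\varphi_\tau(1)=0$ if $\tau=1$.

The following Sard-type argument takes the place of all nondegeneracy assumptions on the contacts.

**Lemma 5.** *Along an absolutely continuous curve $\theta(s)$, the derivative $w$ of Lemma 4 exists and $Zw$ is compatible for almost every $s$.*

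*Proof.* We may assume that $s$ ranges over a compact interval. By Theorem 1, $u^\star(\theta(s))$ is absolutely continuous with values in a Hilbert space, so it is differentiable almost everywhere. At such points $z=\partial_sy_s$ in $H^q$, and hence in $C^{q-1}$.

We claim that, for almost every $s$ and all $0\le j<q$,

$$y^{(j)}(t)=y^{(j+1)}(t)=0\ \Longrightarrow\ z^{(j)}(t)=0\qquad\text{for every }t, \tag{12}$$

$$y^{(j)}(1)=0\ \Longrightarrow\ z^{(j)}(1)=0. \tag{13}$$

A real function has at most countably many zeros at which its derivative exists and is nonzero. This proves (13).

For (12), put $\omega(s,t)=y_s^{(j)}(t)$. By Lemma 3(b), $y_s$ is continuous in $s$ with values in $H^{q+1}$. Thus $\partial_t\omega$ is $\frac12$-Hölder in $t$, uniformly in $s$.

Let $\Sigma_n$ be the set of pairs $(s,t)$ at which $\omega=\partial_t\omega=0$ and

$$|\omega(s',t)|\ge|s'-s|/n\qquad\text{whenever }|s'-s|\le1/n .$$

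Every violation of (12) belongs to some $\Sigma_n$. If $(s,t)$ and $(s',t')$ lie in $\Sigma_n$ and $|s-s'|\le1/n$, then

$$|s-s'|\le n|\omega(s',t)|\le Cn|t-t'|^{3/2}.$$

Restrict $s$ to an interval of length $1/n$, and divide the time axis into $L$ equal pieces. The corresponding values of $s$ are covered by $L$ sets of diameter at most $CnL^{-3/2}$. Letting $L\to\infty$ shows that they form a null set. This proves (12).

We already know that $z=0$ on $I$. Let $\tau$ be an isolated point of $I$. Let $n$ be the first index at most $q$ with $y^{(n)}(\tau)\ne0$, and put $n=q+1$ if there is none.

Suppose $\tau<1$. By (12), $z^{(j)}(\tau)=0$ for $j\le n-2$. If $n=q+1$, take $\varphi_\tau=0$. Otherwise $\dot y$ vanishes to order exactly $n-1$ at $\tau$, and $z$ vanishes at least to that order. Dividing their Taylor polynomials modulo $(t-\tau)^q$ gives $\varphi_\tau$.

Suppose $\tau=1$. By (13), $z^{(j)}(1)=0$ for $j<\min(n,q)$. If $n\ge q$, take $\varphi_\tau=0$. Otherwise the same division gives a quotient that vanishes at $1$. ∎

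Call $w$ a **shift** if each component of $Zw$ equals $\varphi\dot y$ on a neighborhood of $I$, for a smooth $\varphi$ with $\varphi(1)=0$. Since $\dot y=0$ on $I\setminus\{1\}$, definition (2) gives, for a shift,

$$\Gamma(Zw)=\sum_i\int\varphi_i^2\,|\ddot y_i|\,d\mu_i . \tag{14}$$

**Lemma 6.** *If $w=(v,d)$ and $Zw$ is compatible, there are shifts $w_n=(v_n,d)\to w$ with $\limsup Q(w_n)\le Q(w)$.*

*Proof.* Put $z=Zw$. By Lemma 2 with $K=I'$, we have $\chi_\varepsilon z\to z$. Only finitely many points $\tau\in I$ lie in the support of $\chi_\varepsilon$, and all of them are isolated.

Choose a smooth $\varphi$ that equals $\chi_\varepsilon\varphi_\tau$ near each such $\tau$, vanishes near the rest of $I$, and satisfies $\varphi(1)=0$. Then $\chi_\varepsilon z-\varphi\dot y$ has zero jet on $I$.

Apply Lemma 2 to this difference, with $K=I$. We obtain functions $\zeta$, arbitrarily close to $\chi_\varepsilon z$ in $H^q$, that equal $\varphi\dot y$ near $I$. On $I$ they satisfy $\zeta=0$ and $\dot\zeta=\chi_\varepsilon\dot z$, so $\Gamma(\zeta)\le\Gamma(z)$.

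The directions $(v+E(\zeta-z),d)$ are the required shifts, because $W$ is continuous. ∎

### B.3 Limits of the Discrete Forms

We follow the lower-bound and recovery-sequence scheme of Mosco convergence. Recovery sequences are needed only for shifts.

Fix a sequence of runs $(\theta_k,N_k,R_k,u_k,\mu_k)$ with $\Delta_\theta\to0$. For $w\in\mathcal U_{N_k}\times\mathbb R^{n_\theta}$ and $z=Z_kw$, define

$$
Q_k(w)=D^2\mathcal L(u_k,\theta_k,\mu_k)[w,w]+\sum_i\left(R_k\int z_i^2\,d\mu_{k,i}+\int_{[0,1)}\frac{\dot z_i^2}{|\ddot y_{k,i}|+1/R_k}\,d\mu_{k,i}\right).
$$

Right limits of $\ddot y_k$ are used at the nodes. The operators in (4) are the $uu$ and $u\theta$ blocks of $Q_k$. When $\mathbf H$ is positive definite, $J_kd$ therefore minimizes $Q_k(\cdot,d)$.

**Lemma 7.**

*(a) If $v_k\in\mathcal U_{N_k}$ and $(v_k,d_k)\rightharpoonup(v,d)$, then*

$$\liminf\big(Q_k(v_k,d_k)-\|v_k-v\|_M^2\big)\ge Q(v,d).$$

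*(b) If $w=(v,d)$ is a shift, there are $v_k\in\mathcal U_{N_k}$ with $v_k\to v$ and $Q_k(v_k,d)\to Q(w)$.*

*Proof.* (a) The penalty terms increase with $R_k$, so we may replace $R_k$ by a fixed $R$. By (6) and Lemma 3, the integrands converge uniformly and the measures converge weakly-$*$. Integration of a nonnegative continuous function over the relatively open set $[0,1)$ is lower semicontinuous under this convergence. Pass to the limit using (6), and take the supremum over $R$.

(b) Write $h=h_k$ and $z=Zw$. With $\tilde y_k$ from Lemma 3, set

$$\zeta_k=z+\varphi\,\tfrac d{dt}(\tilde y_k-y),\qquad \bar v_k=v+E_k(\zeta_k-Z_kw),\qquad v_k=\Pi_{N_k}\bar v_k .$$

Then $\zeta_k\to z$ in $\mathcal Z$, so both $\bar v_k$ and $v_k$ converge to $v$. On a fixed neighborhood of $I$,

$$Z_k(\bar v_k,d)=\varphi\,\tfrac d{dt}\tilde y_k .$$

The projection changes the state variation at a node by

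$$\int_0^{t_j}\Psi_k(t_j,t)F(x_k(t))\,(v_k-\bar v_k)(t)\,dt=O(h).$$

Indeed, $v_k-\bar v_k$ has mean zero on every cell, and the kernel is uniformly Lipschitz in $t$ because the $u_k$ are uniformly bounded.

Put $z_k=Z_k(v_k,d)$. Since $q\ge2$, both $z_k(t_j)$ and $\dot z_k(t_j)$ are bounded linear functions of the state variation at $t_j$. Lemma 3 and $\varphi(1)=0$ now give, on the support of $\mu_k$,

$$z_k(t_j)=O(h),\qquad\dot z_k(t_j)=\varphi(t_j)\,\ddot y_k(t_j+)+O(h)\quad(j<N_k).$$

The first penalty term is therefore $O(R_kh^2)$. The integrand of the second equals

$$\varphi^2|\ddot y_k|+O\big(R_k^{-1}+h+R_kh^2\big).$$

Its integral converges to (14), where omitting $t=1$ is harmless because $\varphi(1)=0$. The Hessian term converges by (6). ∎

### B.4 Proof of Theorem 2

**Claim (i).** Along runs with $\Delta_\theta\to0$, it is impossible to have

$$\|v_k\|=1,\qquad d_k\to0,\qquad\limsup Q_k(v_k,d_k)\le0. \tag{15}$$

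Indeed, for a weak limit point $v$, Lemma 7(a) and A2 would force $v=0$ and $v_k\to0$ along a subsequence.

If the lower bound on $\mathbf H$ failed for every $c$, we would obtain (15) with $d_k=0$.

For the upper bound, the Hessian of $\mathcal L$ and the total multiplier mass are bounded when the gap is small, by Lemma 3(a). The penalty terms are at most $CR\|z\|_{C^1}^2\le C'R\|v\|^2$.

Finally, suppose $\sigma_k=\|J_kd\|\to\infty$ for a coordinate vector $d$. The direction $(-EZ(0,d),d)$ is a shift with $\varphi=0$. By Lemma 7(b) and minimality, $Q_k(J_kd,d)$ is bounded above. Then $(J_kd,d)/\sigma_k$ satisfies (15), a contradiction.

**Claim (ii).** Take $s$ as in Lemma 5, and use $\theta(s)$ as the base parameter. Let $w=(v,d)$ be the derivative there. For any sequence of runs with vanishing gap, Lemmas 6 and 7(b) give

$$\limsup Q_k(J_kd,d)\le Q(w). \tag{16}$$

By Claim (i), every subsequence has a further subsequence with $J_kd\rightharpoonup\bar v$. Along it, Lemma 7(a) yields

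$$Q(\bar v,d)+\limsup\|J_kd-\bar v\|_M^2\le Q(w). \tag{17}$$

By Lemma 4, $\bar v=v$ and the convergence is strong.

**Claim (iii).** Fix a coordinate vector $d$. The function

$$\theta\mapsto\inf_{\delta>0}\operatorname{diam}\{Jd:\Delta_\theta<\delta\}$$

is upper semicontinuous, because $u^\star$ is continuous. So $\lim_{\Delta_\theta\to0}Jd$ exists on a Borel set and is continuous on that set. The set where this limit equals the partial derivative of $u^\star$ in direction $d$ is therefore measurable.

By Claim (ii), this set has full measure on every line segment in $\Theta$ parallel to $d$. Fubini's theorem shows that it has full measure in $\Theta$. Apply this to all coordinate vectors, and use Rademacher's theorem for Lipschitz maps with values in a Hilbert space.

**Claim (iv).** Let $Q(w)<\infty$. Then $Zw$ vanishes on $S=I$. At an isolated interior contact, $\dot y$ has a simple zero. At an isolated terminal contact, $\dot y(1)\ne0$. In both cases Taylor division applies, so $Zw$ is compatible.

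Thus (16) and (17) hold for every $w=(v,d)$ with $Q(w)<\infty$. Each weak limit point of $J_kd$ consequently minimizes $Q(\cdot,d)$ and is a strong limit point. The minimizer is unique by A2 and the parallelogram identity. Hence $J$ has a limit $\bar J$ as $\Delta_\theta\to0$.

Let $\theta'\to\theta$ within the full-measure set of Claim (iii). Choosing runs with sufficiently small $\Delta_{\theta'}$ shows that $Du^\star(\theta')\to\bar J$. For every $\varepsilon>0$, the Lipschitz map $\theta'\mapsto u^\star(\theta')-\bar J\theta'$ is therefore $\varepsilon$-Lipschitz near $\theta$. This proves $Du^\star(\theta)=\bar J$. ∎

### B.5 Proof of Theorem 3

We have $\widehat g=\nabla_\theta\mathcal L_{\rm out}+J^*\nabla_u\mathcal L_{\rm out}$. Theorems 1(ii) and 2(i) show that $\mathcal G$ has nonempty values and is locally bounded. A diagonal argument and Carathéodory's theorem show that its graph is closed. Theorem 2(ii) gives (5).

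The rest is the differential inclusion argument used by Davis et al. (2020) and Bolte et al. (2020), which we include for completeness.

Interpolate the iterates linearly, giving step $k$ the duration $\alpha_k$, and call the path $\vartheta(t)$. By compactness, the $\widehat g_k$ are bounded and the distance from $(\theta_k,\widehat g_k)$ to the graph of $\mathcal G$ tends to zero.

For any $T_n\to\infty$, a subsequence of the paths $\vartheta(T_n+\cdot)$ converges uniformly on $[0,1]$ to a path $\bar\vartheta$, and their derivatives converge weakly. Such limits preserve inclusions in a locally bounded map with closed graph and convex values (Aubin and Cellina, 1984, Section 1.4). Hence $\bar\vartheta'\in-\mathcal G(\bar\vartheta)$ almost everywhere. By (5),

$$\frac d{dt}\Phi(\bar\vartheta)=-|\bar\vartheta'|^2\le-D(\bar\vartheta),\qquad D(\theta):=\operatorname{dist}(0,\mathcal G(\theta))^2. \tag{18}$$

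The function $D$ is lower semicontinuous and vanishes exactly on $\operatorname{crit}$.

**Claim (i).** Choose a continuous $\omega$ with $0\le\omega\le D$ and $\omega>0$ on $A$. Since (18) holds for every limit path,

$$\limsup_{T\to\infty}\left(\Phi(\vartheta(T+1))-\Phi(\vartheta(T))+\int_T^{T+1}\omega(\vartheta)\,dt\right)\le0 .$$

Sum over large integers $T$ and use the boundedness of $\Phi$ along the path. The time average of $\omega(\vartheta)$ tends to zero. The step lengths also tend to zero, so the claim follows.

**Claim (ii).** Suppose $\Phi(\vartheta(t))$ does not converge. Choose $a<b$ strictly between its lower and upper limits, with $a\notin\Phi(\operatorname{crit})$. There are times $T_n\to\infty$ at which the value is $a$, and after which it stays at least $a$ until it reaches $b$.

A corresponding limit path starts outside $\operatorname{crit}$. By (18), its value is at most $a$ on $[0,1]$ and is less than $a$ at time $1$. This contradicts the choice of $T_n$.

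So the values converge, and $\Phi$ is constant on every limit path. By (18), each limit path starts in $\operatorname{crit}$. Every accumulation point is the start of such a path. ∎

## C Details of the Example

**Continuous-time solution.** For $u=6\theta^{-5/3}(\theta-t)_+$, the position $p$ is convex, with $p(\theta)=2\theta^{4/3}$ and $\dot p(\theta)=3\theta^{1/3}$. Hence $p-\psi\ge(t-\theta)^2$.

The multiplier $6\theta^{-5/3}\delta_\theta$ certifies optimality. The constraint $y=\psi-p$ has order two, with $b=-1$ and $\ddot y(\theta)=-2$. Also $W(v,0)=\|v\|^2$. Thus Assumption 1 and the conditions of Theorem 2(iv) hold.

**Proof of Proposition 4.** Fix a node $t_j\in\Theta$ and let $a=\Pi_N(t_j-\cdot)_+$. Then $p(t_j)=\langle a,u\rangle$ for $u\in\mathcal U_N$, and

$$\|a\|^2=\frac{t_j^3}3-\frac{t_jh^2}{12},\qquad\int_0^1a\,dt=\frac{t_j^2}2 .$$

If only the constraint at $t_j$ is imposed, the solution is $u=\psi(t_j,\theta)\,a/\|a\|^2$. At $\theta=t_j$ its position is convex, with $\dot p(t_j)=3t_j^{1/3}+O(h^2)$. Therefore

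$$p(t)-\psi(t,t_j)\ge(t-t_j)^2-Ch^2|t-t_j|,$$

with $C$ independent of $j$. For large $N$, this is positive at every other node. So this control solves $(\mathrm P_N)$ for all $\theta$ near $t_j$.

Near $t_j$, the output $o_N(\theta)$ is thus a positive constant times $\psi(t_j,\theta)$. At $\theta=t_j$ we have $\psi=2t_j^{4/3}$ and $\partial_\theta\psi=-\frac13t_j^{1/3}$. Consequently

$$o_N(t_j)=o(t_j)+O(h^2),\qquad o_N'(t_j)=-\frac{o_N(t_j)}{6t_j}<0 .$$

Since $o'\ge\frac13$ and $|t_j-\theta_\circ|\ge h$, the residual $o_N(t_j)-o(\theta_\circ)$ has the sign of $t_j-\theta_\circ$. This proves the sign statement for $\Phi_N'$.

With one active constraint, the `lapanda` operator is $\mathrm{Id}+\rho\,aa^*$. Its Jacobian equals the exact discrete Jacobian times the positive factor $\rho\|a\|^2/(1+\rho\|a\|^2)$. This proves (i).

By (i), $\Phi_N$ strictly increases on leaving $t_j$ toward $\theta_\circ$, so no nonincreasing path can cross in that direction. Now consider a mesh cell whose endpoints are both such nodes. Because $o'\ge\frac13$ and $o_N=o+O(h^2)$ at the nodes, the endpoint nearer to $\theta_\circ$ has the smaller loss. By (i), the loss decreases on entering the cell from that endpoint. The minimum of the continuous function $\Phi_N$ over the cell is therefore attained in its interior. This proves (ii). ∎
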